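# Routing conditions for the stability of multiclass fluid networks at all subcritical service rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which multiclass fluid networks are stable under all work-conserving policies for every choice of service rates that keeps the load of each station below one. We answer this question for any number of stations, when routes may split but neither merge nor revisit a class. The property holds if and only if three routing patterns are absent, and it can be tested in polynomial time. One pattern generalizes the Rybko–Stolyar network. The other two cause instability in networks that contain no pattern of the first kind. For networks with fixed routes we also answer the corresponding question for static priority policies, and the answer is different. For two stations and arbitrary routing we give an exact criterion in terms of $2\times2$ minors.

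## 1 Introduction

A multiclass fluid network can be stable only if the load of every station is less than one. This load condition guarantees the stability of all work-conserving policies in single-class networks (Chen [5], Dai [6]) and in acyclic networks (Down and Meyn [10]). It does not do so in the examples of Kumar and Seidman [12], Lu and Kumar [13], and Rybko and Stolyar [14]. Bertsimas, Gamarnik and Tsitsiklis [4] characterized stability for two stations by a linear program. As an application, they found one more family for which the load condition suffices: two-station networks in which one station serves a single class.

The hypotheses of these three positive results concern only where the fluid goes, and it is natural to ask for the complete list of such cases. We call a network with unspecified service rates a *layout*. A layout is *safe* if all work-conserving policies are stable whenever the service rates satisfy the load condition.

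Work since [4] has mostly concerned given service rates. For two stations and fixed routes, Dai and Vande Vate [8] described the stability region through virtual stations and push starts, and safety can be read from their conditions. For more stations, Dai and Weiss [9] gave sufficient conditions, and Hasenbein [11] gave necessary ones through pseudostations. Dai, Hasenbein and Vande Vate [7] showed that static priority policies need not determine the stability region of a three-station network. Zhao, Gurvich and Hasenbein [15] obtained sufficient conditions for queue-ratio policies. To our knowledge, safe layouts with more than two stations have not been characterized. Forbidden subgraph theorems exist in adversarial queueing theory (Andrews et al. [2], Àlvarez, Blesa and Serna [1]), but there the service times are fixed and the routes vary.

Our results are the following.

1. In Section 3 we characterize the safe layouts in which routes may split but neither merge nor revisit a class. The number of stations is arbitrary. There are three obstructions, which we call the ring, the figure eight and the clover. Rings are the mechanism behind virtual stations and pseudostations. The other two appear to be new. For example, the route $AXA$ through stations $A$ and $X$ is safe, but the pair of routes $AXA$, $BXB$ is not.

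2. In Section 4 we characterize the layouts with fixed routes for which the load condition implies the stability of every static priority policy. The obstructions are the ring and one kind of figure eight.

3. In Section 5 we characterize the safe two-station layouts with arbitrary routing. This gives the exact extent of the special case in [4].

## 2 Notation

There are $n$ classes and $J$ stations. Station $j$ serves the set of classes $\sigma_j$, and $C$ is the corresponding $J\times n$ incidence matrix. A station is *multiclass* if $|\sigma_j|\ge2$. The external arrival rates are $\alpha_k\ge 0$, the service rates are $0<\mu_k<\infty$, and $M=\mathrm{diag}(\mu)$. The routing matrix $P$ is substochastic with spectral radius less than one. We assume that $\lambda=(I-P')^{-1}\alpha$ is positive. The layout is the triple $(\alpha,P,C)$.

The load of class $k$ is $\beta_k=\lambda_k/\mu_k$, and that of station $j$ is $\rho_j=\sum_{k\in\sigma_j}\beta_k$. We consider only service rates that satisfy the *load condition*, $\rho_j<1$ for all $j$.

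A *trajectory* is a solution of
$$Q(t)=Q(0)+\alpha t-(I-P')MT(t)\ge0,$$
where $T(0)=0$ and $T$ is nondecreasing. The idle time $t-\sum_{k\in\sigma_j}T_k(t)$ must be nondecreasing, and constant on every interval in which station $j$ holds fluid. The network is *stable* if every trajectory is zero from some time on.

Let $Z=(I-P')^{-1}Q$, and let $W_j=\sum_{k\in\sigma_j}Z_k/\mu_k$ be the workload of station $j$. Almost everywhere,
$$\dot Z_k=\lambda_k-\mu_k\dot T_k,\qquad \dot W_j=\rho_j-\sum_{k\in\sigma_j}\dot T_k. \tag{1}$$

We draw an *arc* $i\to k$ if $p_{ik}>0$. Paths are directed, and they are *disjoint* if they have no class in common. We write $i\preceq k$ if a path, possibly of length zero, leads from $i$ to $k$. A layout is *branching* if each class has at most one predecessor and the arcs form no cycle. Its routes may still return to a station any number of times. In a branching layout, let $\pi_k$ be the product of the routing probabilities along the maximal path ending at $k$. Then
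$$Z_k/\pi_k=\sum_{i\preceq k}Q_i/\pi_i. \tag{2}$$
A layout has *fixed routes* if its arcs form disjoint paths, $p_{ik}=1$ on every arc, and external arrivals occur only at the first class of each path. We write such a route as its sequence of stations.

An arc between different stations is a *transfer*. The transfers define a directed multigraph on the stations, whose strongly connected components we call *components*. If a transfer $i\to k$ lies inside a component, then $i$ is an *exit* and $k$ is an *entry*. A class may be both. A component is *ordered* if, at each of its stations,
$$e\preceq f\quad\text{for every exit } e \text{ and every entry } f \text{ of that station.}$$

## 3 Safety conditions for branching layouts

In this section we show that a branching layout is safe exactly when each component is ordered or has at most one multiclass station.

### 3.1 Sufficient conditions for safety

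Fix the service rates. Let $\Omega$ be the set of values $Q(0)$ of trajectories that are defined on $(-\infty,0]$ and satisfy $\|Q(t)\|_1\le1$ throughout. Trajectories are uniformly Lipschitz, and they are preserved by shifts, concatenation, locally uniform limits and the scaling $Q(ct)/c$. Hence $\Omega$ is compact. The zero function is a trajectory, so $0\in\Omega$. We begin with a standard compactness argument.

**Lemma 1** *If $\Omega=\{0\}$, then the network is stable.*

**Proof:** There is a $\delta>0$ such that no trajectory goes from norm at most $\delta$ to norm $1$. Otherwise, take such trajectories with initial norms tending to zero, and shift them so that they first reach norm $1$ at time $0$. A limit, extended to the left by zero if necessary, gives a nonzero point of $\Omega$.

Similarly, there is a $t_0$ such that any trajectory that stays in the unit ball for time $t_0$ ends with norm at most $\delta/2$. By scaling, a trajectory with initial norm $c$ never exceeds $c/\delta$, and has norm at most $c/2$ at time $ct_0/\delta$. It is therefore zero from time $2ct_0/\delta$ on. □

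The entire past of a point of $\Omega$ can be taken in $\Omega$. This gives the following principle.

(∗) If a linear function of the state decreases strictly whenever a certain set of classes holds fluid, then that set is empty at every maximizer of the function on $\Omega$.

In the next two lemmas $S$ is a component. We assume that $Z_i=0$ on $\Omega$ for every class $i$ outside $S$ that has an arc into $S$.

**Lemma 2** *For arbitrary routing, if $S$ has at most one multiclass station, then $Z_k=0$ on $\Omega$ for all classes $k$ of $S$.*

**Proof:** Choose a station $X$ of $S$ such that all the others are single-class. Consider a trajectory in $\Omega$, at a time of differentiability when $X$ is empty. A nonempty class $k$ of $S$ is alone at its station, so $\dot Z_k=\lambda_k-\mu_k<0$. An empty class has $\dot Q_k=0$, so $\dot Z_k=\sum_i p_{ik}\dot Z_i$. Every principal submatrix of $I-P'$ has a nonnegative inverse. Hence $\dot Z_k\le0$ for all classes of $S$.

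Let $V=KW_X+\sum_k Z_k$, where the sum is over the classes of $S$ and $K(1-\rho_X)>\sum_k\lambda_k$. By (1) and the preceding paragraph, $V$ decreases strictly whenever $S$ holds fluid. By (∗), its maximum on $\Omega$ is zero. □

The next lemma is stated in a form that will also serve in Section 4.

**Lemma 3** *Let the layout be branching. Suppose that every exit $k$ of $S$ belongs to a set $H_k$ of classes of its station such that:*

*(i) if $i\to l$ is an arc within that station and $l\in H_k$, then $i\in H_k$;*

*(ii) $k\preceq f$ for every entry $f\in H_k$;*

*(iii) the station devotes all its time to $H_k$ whenever $H_k$ holds fluid.*

*Then $Z_l=0$ on $\Omega$ for all classes $l$ of $S$.*

**Proof:** Put $x_l=Z_l/\pi_l$. Suppose that the maximum $\xi$ of $x_k$, over $\Omega$ and over the exits of $S$, is positive. Among the exits attaining $\xi$, choose $k$ minimal for $\preceq$. Let
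$$V=\sum_{l\in H_k}Z_l/\mu_l=\sum_{l\in H_k}c_lx_l,\qquad c_l=\pi_l/\mu_l.$$
Let $F$ consist of the classes of $H_k$ that are reached from an entry by zero or more arcs within the station.

By (iii) and (∗), $H_k$ is empty at every maximizer of $V$. At such a point, (i) and (2) show that $x_l=0$ for $l\in H_k\setminus F$. They also show that for $l\in F$ we have $x_l=x_e$ for some exit $e\prec l$ of $S$. Thus $\max V\le\xi\sum_{l\in F}c_l$.

At a point of $\Omega$ where $x_k=\xi$, conditions (i) and (ii) give $x_l\ge\xi$ for all $l\in F$. This point therefore maximizes $V$. It follows that either $x_k=0$ or $x_k=x_e$ for an exit $e\prec k$, and both are impossible.

So $x$ vanishes on $\Omega$ at all exits of $S$. A station $j$ of $S$ is empty at a maximizer of $W_j$, and (2) now gives $W_j=0$ there. □

**Theorem 1 (Sufficient conditions for safety)** *A layout with arbitrary routing is safe if each component has at most one multiclass station. A branching layout is safe if each component is ordered or has at most one multiclass station.*

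**Proof:** Take the components in topological order. To each, apply Lemma 2, or Lemma 3 with $H_k$ equal to the whole station of $k$. This gives $\Omega=\{0\}$, and Lemma 1 applies. □

### 3.2 Three routing patterns

Throughout this subsection the layout is branching. A *loop* is a path $k_0\to\cdots\to k_r$, $r\ge2$, whose two ends are at the same station, called its *base*, and whose interior classes are at distinct other stations. We say that the loop *passes through* those other stations. A base is necessarily multiclass.

- A **ring** consists of $m\ge2$ distinct stations $j_1,\dots,j_m$ and $m$ pairwise disjoint paths, the $i$th leading from a class at $j_{i-1}$ to a class at $j_i$. Here $j_0=j_m$.
- A **figure eight** consists of two disjoint loops with exactly one station in common, such that some other station on one of them is multiclass.
- A **clover** consists of three loops $L_0,L_1,L_2$ with the same base. The loop $L_1$ starts at the last class of $L_0$, and $L_2$ starts or ends at the first class of $L_0$. The loops $L_1,L_2$ are disjoint and pass only through single-class stations, while $L_0$ passes through a multiclass station.

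**Lemma 4** *In a branching layout with no ring:*

*(a) if two paths share a class, then the first class of one lies on the other;*

*(b) the transfers of any simple cycle of stations form a loop, so every transfer inside a component lies on a loop;*

*(c) two loops with the same base that pass through a station do so at the same class;*

*(d) two disjoint loops have at most one station in common;*

*(e) if a component contains a loop based at $X$ and a loop with another base, then it contains two such loops with a station in common.*

**Proof:** (a) The ancestors of the shared class form a chain, and the later of the two first classes lies on both paths.

(b) At each station of the cycle, compare the head of the incoming transfer with the tail of the outgoing one. They cannot agree everywhere, since the arcs form no cycle. If they differ at two or more stations, cutting the cycle at those stations gives a ring. So they differ exactly once.

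(c) Otherwise, label the two classes $y,z$ so that $z\not\preceq y$. The part of the first loop up to $y$ and the part of the second loop from $z$ are disjoint, and they form a ring.

(d) Otherwise, follow one of the two cycles of stations from a common station to the next one, and return along the other cycle. This simple cycle changes class at two stations, contrary to (b).

(e) This is clear if the loops based at $X$ visit every station of the component. If they do not, some transfer inside the component leaves the set of stations that they visit. It lies on a loop with another base. □

**Proposition 1** *If a component of a branching layout has at least two multiclass stations and is not ordered, then the layout contains a ring, a figure eight or a clover.*

**Proof:** Suppose that there is no ring and no figure eight. Two loops with different bases and a common station cannot be disjoint, since by (d) they would form a figure eight. By (a), we obtain:

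(∗∗) If two loops have different bases and a common station, then the first class of one is an interior class of the other.

Let $e$ be an exit and $f$ an entry of a station $X$, with $e\not\preceq f$. Let $L_1$ be a loop containing a transfer out of $e$, with first class $a$ and base $A$. Let $L_2$ be a loop containing the transfer into $f$, with first class $b$ and base $B$. Let $\Gamma$ be the part of $L_1$ from $e$ to its end. Since $e\not\preceq f$, the path $\Gamma$ is disjoint from every path ending at $f$.

We first show that $A=B=X$. If $A=B\ne X$, then (c) gives $e=f$, which is false. Suppose that $A\ne B$. By (∗∗), either $a\preceq b\preceq f$ or $a$ is interior to $L_2$. So $a$ and $f$ are comparable, and there are two cases.

Case 1: $a\preceq f$. Then $e\ne a$, so $e$ is interior to $L_1$ and $X\ne A$. The path from $a$ to $f$ and the path $\Gamma$ form a ring.

Case 2: $f\prec a$. Then $f$ and $a$ are interior to $L_2$, so $B,X,A$ are distinct and $a\prec e$. Consider the part of $L_2$ up to $f$, the path $\Gamma$, and the part of $L_2$ from $a$. The first is disjoint from the other two. If the last two met, then $e$ would lie on $L_2$ by (a), and $L_2$ would pass through $X$ twice. So the three paths form a ring.

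Thus $A=B=X$, the loop $L_1$ starts at $e$, and $L_2$ ends at $f$. In particular, $L_1=\Gamma$ is disjoint from $L_2$. Since there is no figure eight, (d) shows that both pass only through single-class stations.

We next find a loop $L_0$ based at $X$ that passes through a multiclass station. If all loops of the component are based at $X$, take one through a second multiclass station. Otherwise, (e) gives a loop $L$ based at $X$ and a loop $L^*$ with another base that have a station in common. By (∗∗), either $L$ passes through the base of $L^*$, and we take $L_0=L$, or $L^*$ passes through $X$ at some class $t$. The second alternative is impossible. Indeed, one of $L_1,L_2$ does not start at $t$, and by (∗∗) it would pass through the base of $L^*$, which is multiclass.

Since there is no figure eight, $L_0$ meets both $L_1$ and $L_2$. By (a), each of them contains an end of $L_0$. They are disjoint, so after relabeling, $L_1$ contains the last class of $L_0$ and $L_2$ contains the first. If $L_1$ ended where $L_0$ does, it would equal $L_0$ and would meet $L_2$. Hence $L_1$ starts there, and we have a clover. □

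### 3.3 Necessary conditions for safety

When a station is almost critically loaded, its workload hardly changes while it is busy. A policy then has time to redistribute fluid among the classes almost freely, subject to keeping that workload fixed. We now make this precise, in a way that also accounts for the classes and arcs outside a given pattern.

For a positive vector $m$, let $G(m)=C\,\mathrm{diag}(m)(I-P')^{-1}$. A *workload matrix* of the layout is any limit of matrices $G(m)D$, where $D$ is a positive diagonal matrix.

**Lemma 5** *In a branching layout, retain any set of arcs and mark any set of classes. Let $G_{jk}$ be the number of marked classes at station $j$ that can be reached from $k$ by zero or more retained arcs. Then $G$ is a workload matrix.*

**Proof:** Let $c_l=1$ for marked classes and $c_l=0$ otherwise. Let $d(l)$ be the number of arcs that are not retained on the maximal path ending at $l$. Put $m_l=(c_l+\epsilon)\epsilon^{d(l)}/\pi_l$ and $D_{kk}=\pi_k\epsilon^{-d(k)}$. By (2),
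$$(G(m)D)_{jk}=\sum_{l\in\sigma_j,\ k\preceq l}(c_l+\epsilon)\,\epsilon^{d(l)-d(k)},$$
which tends to $G_{jk}$ as $\epsilon\to0$. □

Let $G$ be a workload matrix and $\mathcal J$ a set of stations. Let $\gamma>1$, and let $\theta_j\ge0$ for $j\in\mathcal J$. Consider nonzero vectors $q^0,\dots,q^R=\gamma q^0$ in $\mathbb R^n_+$ that vanish outside the stations of $\mathcal J$, and put $w^r=Gq^r$. Each step $r=1,\dots,R$ has a duration $\tau_r\ge0$ and a set $E_r\subseteq\mathcal J$ of idling stations, with $E_{R+1}=E_1$. We call these data an *expanding cycle* if the following hold.

(C1) For $j\in\mathcal J\setminus E_r$, we have $w^r_j-w^{r-1}_j=-\theta_j\tau_r$. For $j\in E_r$, station $j$ is empty in both $q^{r-1}$ and $q^r$, and $w^r_j-w^{r-1}_j>-\theta_j\tau_r$.

(C2) For $r=1,\dots,R$, the rows $j\in\mathcal J\setminus(E_r\cap E_{r+1})$ of $G$, restricted to the support of $q^r$, are linearly independent.

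(C3) Every station of $\mathcal J$ belongs to some $E_r$.

**Proposition 2** *If a layout with arbitrary routing has an expanding cycle, then there is an unbounded trajectory for some service rates satisfying the load condition.*

**Proof:** Take $\tilde G=G(m)D$ within $\epsilon$ of $G$, and put $\tilde\theta_j=\theta_j+\epsilon$ and $\tilde\tau_r=\tau_r+\epsilon$. For $j\in\mathcal J$, define targets by $\tilde w^0_j=w^0_j$ and
$$\tilde w^r_j-\tilde w^{r-1}_j=w^r_j-w^{r-1}_j+\theta_j\tau_r-\tilde\theta_j\tilde\tau_r .$$
We make one exception for each $j$. At one step with $j\in E_r$, which exists by (C3), the increment is chosen so that $\tilde w^R_j=\gamma\tilde w^0_j$. The targets tend to $w^r_j$ as $\epsilon\to0$.

By (C2), for small $\epsilon$ and $r=1,\dots,R$, there are nonnegative vectors $\tilde q^r$ that tend to $q^r$, have the same support, and satisfy
$$(\tilde G\tilde q^r)_j=\tilde w^r_j,\qquad j\in\mathcal J\setminus(E_r\cap E_{r+1}).$$
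Put $\tilde q^0=\tilde q^R/\gamma$ and fix a small $\epsilon$. Then
$$\Delta_{jr}=\tilde\theta_j\tilde\tau_r+\big(\tilde G(\tilde q^r-\tilde q^{r-1})\big)_j$$
is zero for $j\in\mathcal J\setminus E_r$, by construction, and positive for $j\in E_r$, by continuity. For $j\notin\mathcal J$, choose $\tilde\theta_j>0$ so large that every $\Delta_{jr}$ is positive.

For a large number $K$, define the service rates by
$$\mu_k=\kappa_j/m_k\quad(k\in\sigma_j),\qquad \kappa_j=\sum_{k\in\sigma_j}\lambda_km_k+\tilde\theta_j/K .$$
Then $1-\rho_j=\tilde\theta_j/(K\kappa_j)>0$. Let $Q$ move linearly from $D\tilde q^{r-1}$ to $D\tilde q^r$ in time $K\tilde\tau_r$, and define $T$ by
$$MT(t)=\lambda t-(I-P')^{-1}(Q(t)-Q(0)).$$
Since $\lambda>0$ and $\dot Q=O(1/K)$, the process $T$ is nondecreasing for large $K$.

By (1), station $j$ idles at rate $\Delta_{jr}/(K\tilde\tau_r\kappa_j)$ during step $r$. This rate is nonnegative, and it is positive only if the station is empty throughout the step. We thus have a trajectory from $Q(0)\ne0$ to $\gamma Q(0)$. Concatenating scaled copies of it gives an unbounded trajectory. □

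**Corollary 1** *Let $G$ be a workload matrix, restricted to the rows in $\mathcal J$. For $j\in\mathcal J$, let $K_j$ be the cone generated by the columns of the classes served in $\mathcal J\setminus\{j\}$. If these cones have a common interior point $p$, then the layout is not safe.*

**Proof:** We have $p>0$. For $\gamma>1$ close to $1$, the box between $p$ and $\gamma p$ is interior to all the cones. An interior point of $K_j$ is a strictly positive combination of all its generators, and these generators span the space.

Multiply the coordinates of $p$ by $\gamma$, one at a time. While coordinate $j$ changes, use such combinations at both ends of the step, and put $E_r=\{j\}$. To pass between two representations of the same point, insert a step with $E_r=\emptyset$. A last step of this kind leads to $\gamma q^0$. With all $\theta_j$ and $\tau_r$ equal to zero, this is an expanding cycle. □

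**Theorem 2 (Necessary conditions for safety)** *A branching layout that contains a ring, a figure eight or a clover is not safe.*

**Proof:** In each case we use Lemma 5, retaining exactly the arcs of the pattern.

*Ring.* Mark the last class of each path, and let $\mathcal J=\{j_1,\dots,j_m\}$. Both ends of the $i$th path have the unit vector of $j_i$ as their column, and they are served at different stations. Every cone $K_j$ is therefore the whole orthant, and Corollary 1 applies.

*Figure eight.* Let $X$ be the common station. Let $L$ be one of the two loops that visits a multiclass station other than $X$, and let $L^*$ be the other loop.

- If $L$ is based at $X$, let $Y$ be such a multiclass station. Let $e$ be the first class of $L$, let $y$ be its class at $Y$, and let $\bar y$ be another class of $Y$. Mark $y$, $\bar y$ and the last class of $L$.
- If $L$ is not based at $X$, let $Y$ be its base. Let $y$ and $\bar y$ be its first and last classes, and let $e$ be its class at $X$. Mark $e$ and $\bar y$.
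- If $L^*$ is based at $X$, let $s$ be its first class and $b$ its class at some other station $B$. Mark $b$ and the last class of $L^*$.
- If $L^*$ is not based at $X$, let $B$ be its base, $b$ its first class and $s$ its class at $X$. Mark $s$ and the last class of $L^*$.

In all cases $e,s$ are served at $X$, the classes $y,\bar y$ at $Y$, and $b$ at $B$. For states supported on these five classes,
$$w_X=q_e+q_s+q_y+q_b,\qquad w_Y=q_e+q_y+q_{\bar y},\qquad w_B=q_s+q_b .$$
Take $\mathcal J=\{X,Y,B\}$, $\theta_X=\theta_Y=0$, $\theta_B=1$, $\gamma=5/4$, and the following states.

| $r$ | $q_e$ | $q_s$ | $q_y$ | $q_{\bar y}$ | $q_b$ | $(w_X,w_Y,w_B)$ | $E_r$ | $\tau_r$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 8 | 4 | 0 | 0 | 0 | (12, 8, 4) | | |
| 1 | 10 | 2 | 0 | 0 | 0 | (12, 10, 2) | $Y,B$ | 4 |
| 2 | 0 | 8 | 4 | 6 | 0 | (12, 10, 8) | $B$ | 0 |
| 3 | 0 | 0 | 4 | 6 | 8 | (12, 10, 8) | $\emptyset$ | 0 |
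| 4 | 0 | 0 | 7 | 3 | 8 | (15, 10, 8) | $X$ | 0 |
| 5 | 0 | 8 | 7 | 3 | 0 | (15, 10, 8) | $\emptyset$ | 0 |
| 6 | 10 | 5 | 0 | 0 | 0 | (15, 10, 5) | $B$ | 4 |

Conditions (C1) and (C3) can be read from the table. For (C2), the rows $X,Y$ are independent on $\{e,s\}$, which covers $r=1,6$. All three rows are independent on $\{s,y,\bar y\}$ and on $\{b,y,\bar y\}$. Proposition 2 therefore applies.

*Clover.* Let $X$ be the base. Let $y$ be the class of $L_0$ at a multiclass station $Y\ne X$, and let $\bar y$ be another class of $Y$. The class $\bar y$ lies on none of the three loops. Let $f,a,h$ be the first, second and last classes of $L_1$, and let $s,b,g$ be those of $L_2$. The classes $a$ and $b$ are at distinct single-class stations $A$ and $B$. Mark $b,g,y,\bar y,f,a,h$.

We use states supported on $\{s,b,y,f,a,h,\bar y\}$. Let $x_k$ be the sum of $q_i$ over the classes $i$ from which $k$ is reached by zero or more retained arcs. Then $x_g=x_b$, and
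$$w_X=x_b+x_f+x_h,\qquad w_Y=x_y+x_{\bar y},\qquad w_A=x_a,\qquad w_B=x_b .$$
The state is recovered from
$$q_s=x_s,\quad q_b=x_b-x_s,\quad q_f=x_f-x_y,\quad q_a=x_a-x_f,\quad q_h=x_h-x_a,\quad q_{\bar y}=x_{\bar y},$$
together with $q_y=x_y-x_b$ if $b\prec y$, and $q_y=x_y-x_s$ otherwise. Take $\mathcal J=\{X,Y,A,B\}$, $\theta_X=\theta_Y=0$, $\theta_A=\theta_B=1$, $\gamma=21/20$, and the following states.

| $r$ | $x_s$ | $x_b$ | $x_y$ | $x_f$ | $x_a$ | $x_h$ | $x_{\bar y}$ | $(w_X,w_Y)$ | support | $E_r$ | $\tau_r$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 60 | 60 | 60 | 60 | 60 | 80 | 0 | (200, 60) | $s,h$ | | |
| 1 | 63 | 63 | 63 | 63 | 63 | 74 | 0 | (200, 63) | $s,h$ | $Y,A,B$ | 0 |
| 2 | 0 | 0 | 0 | 99 | 99 | 101 | 63 | (200, 63) | $f,h,\bar y$ | $A,B$ | 100 |
| 3 | 50 | 50 | 50 | 50 | 99 | 100 | 13 | (200, 63) | $s,a,h,\bar y$ | $B$ | 0 |
| 4 | 0 | 50 | 51 | 51 | 99 | 99 | 12 | (200, 63) | $b,y,a,\bar y$ | $\emptyset$ | 0 |
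| 5 | 0 | 50 | 61 | 61 | 99 | 99 | 2 | (210, 63) | $b,y,a,\bar y$ | $X$ | 0 |
| 6 | 30 | 30 | 30 | 79 | 79 | 101 | 33 | (210, 63) | $s,f,h,\bar y$ | $\emptyset$ | 20 |
| 7 | 63 | 63 | 63 | 63 | 63 | 84 | 0 | (210, 63) | $s,h$ | $A,B$ | 100 |

With either formula for $q_y$, the states are nonnegative and have the supports shown. Conditions (C1) and (C3) can again be read from the table.

In the rows $X,Y,A,B$, the columns of $h$ and $\bar y$ are $(1,0,0,0)$ and $(0,1,0,0)$. Those of $f$, $a$ and $s$ are $(2,0,1,0)$, $(1,0,1,0)$ and $(3,1,1,1)$. This gives (C2) for $r\ne4,5$. On the support of $q^4$ and $q^5$, the variables $x_b,x_y,x_a,x_{\bar y}$ are independent coordinates and $w_X=x_b+x_y+x_a$. So (C2) holds there too, and Proposition 2 applies. □

Theorem 1, Proposition 1 and Theorem 2 together give our main result.

**Theorem 3** *For a branching layout with any number of stations, the following are equivalent.*

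1. *The layout is safe.*
2. *Every component is ordered or has at most one multiclass station.*
3. *The layout contains no ring, figure eight or clover.*

Condition 2 can be tested in polynomial time. The theorem also shows that the safety of a branching layout does not depend on the arrival rates or on the values of the positive routing probabilities.

### 3.4 A special case: fixed routes

With fixed routes, a component with at least two stations is ordered exactly when its transfers form a single stretch $k_0\to\cdots\to k_r$ of one route, with $k_1,\dots,k_{r-1}$ at distinct stations.

Such a stretch is clearly ordered. Conversely, in an ordered component all entries and exits of a station lie on one route, so all its transfers do. A gap between these transfers, or a repeated interior station, would put an exit strictly after an entry of the same station.

The following examples show that none of the three patterns can be omitted from Theorem 3. Each unsafe layout contains only the kind of pattern indicated. Letters denote distinct stations.

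| Safe routes | Unsafe routes | Pattern |
|---|---|---|
| $ABXAB$ | $ABXABX$ | ring |
| $AXA,\ X$ | $AXA,\ BXB$ | figure eight |
| $XYX,\ XBX$ | $XYX,\ XBX,\ Y$ | figure eight |
| $XBXYXAX$ | $XBXYXAX,\ Y$ | clover |

In the last two rows, safety is lost by adding a stream that visits one station once and leaves.

## 4 On the power of static priority policies

For two stations and fixed routes, the static priority policies determine the stability region [8]. We now ask which of our patterns these policies can detect. Throughout this section the layout has fixed routes.

A *priority policy* ranks the classes at each station. Let $H_k$ consist of $k$ and the classes ranked above it. A trajectory *obeys* the policy if, almost everywhere,
$$Q_k(t)>0\quad\Longrightarrow\quad\sum_{l\in H_k}\dot T_l(t)=1. \tag{3}$$
The policy is stable if every such trajectory is zero from some time on. The arguments of Section 3.1 remain valid when $\Omega$ is defined from these trajectories alone.

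A **hook** consists of two disjoint loops, one of which passes through the base of the other. The simplest example is the pair of routes $AXA$, $XBX$. In the absence of rings, a hook is a figure eight, by Lemma 4(d).

### 4.1 Sufficient conditions

**Proposition 3** *If a layout with fixed routes has no ring and no hook, then the load condition implies that every priority policy is stable.*

**Proof:** Suppose that $\Omega\ne\{0\}$ for some such layout, service rates and policy. Take an example with the fewest classes. We first make two reductions.

First, every arc $i\to k$ within a station leads to a lower rank. Suppose instead that $k$ ranks above $i$. Then $Q_k$ cannot increase while it is positive. So if it is positive at some time on a trajectory defining $\Omega$, it is positive at all earlier times. Then $\sum_{l\in H_k}Z_l/\mu_l$ is unbounded in the past, which is impossible. Hence $Q_k\equiv0$, and $k$ is served only when $i$ is.

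We may therefore merge $i$ and $k$ into one class, with mean service time $1/\mu_i+1/\mu_k$ and the rank of $i$. This preserves (3). A ring in the new layout gives a ring in the old one, and by Lemma 4(b) a hook gives a hook. We have obtained a smaller example, a contradiction.

Second, add to the arcs a link from each class to every lower class at its station. The resulting graph is strongly connected. Otherwise, some nonempty proper set of classes receives no arc or link from outside. These classes form a network on their own, so by minimality they are empty on $\Omega$. They then use constant fractions $\beta_k$ of the time of their stations. The remaining classes form a smaller network, with correspondingly slower servers, that satisfies the load condition. So they too are empty on $\Omega$, a contradiction.

In particular, there is only one component. By Lemma 2 it has at least two multiclass stations. Let $X$ be any of them, and let $l$ be its lowest class. A shortest path of arcs and links from $l$ to another class of $X$ starts with a transfer. It returns to $X$ only at its end, by a transfer into some class $k\neq l$. These two transfers lie on a simple cycle of stations. By Lemma 4(b), there is a loop from $l$ to $k$. Thus every multiclass station is a base.

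If two loops with different bases share a class, they are overlapping stretches of one route, and neither contains the other. Each then has an end of the other in its interior.

We claim that some loop passes through $X$. By Lemma 4(e), a loop $L$ based at $X$ has a station $Y$ in common with a loop $L^*$ with another base. If $Y=X$, we are done. If $Y$ is single-class, the two loops share a class. If $Y\ne X$ is multiclass, replace $L^*$ by a loop based at $Y$, which shares a class with $L$ because there is no hook. In both cases $L^*$ passes through $X$.

Let $L^*$ be any loop that passes through $X$, say at class $t$. Every loop based at $X$ meets $L^*$, since there is no hook, and so has $t$ as an end. Such a loop contains the first class of $L^*$ if it ends at $t$, and the last class of $L^*$ if it starts at $t$. By Lemma 4(c), these cannot both occur. So the loop from $l$ to $k$ is the only one based at $X$, and $t\in\{l,k\}$.

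Every transfer lies on a loop, so $X$ has no entries or exits other than $l$ and $k$. We have $l\prec k$ and $l\notin H_k$. Hence condition (ii) of Lemma 3 holds at every multiclass station, and it is trivial at the others. Condition (i) is our first reduction, and (iii) follows from (3). Lemma 3 gives $\Omega=\{0\}$, a contradiction. □

### 4.2 Necessary conditions

For rings we use the pseudostation idea of [8] and [11]: certain classes at $m$ stations receive a total effort of at most $m-1$. To handle arbitrary connecting paths, we use the following form of the viability theorem [3, Chapter 4].

Let $\mathcal K\subseteq\mathbb R^n$ be closed, and let $F$ be a bounded set-valued map on $\mathcal K$ with closed graph and convex values. Suppose that for each $Q\in\mathcal K$, some $v\in F(Q)$ satisfies $Q+tv\in\mathcal K$ for all small $t>0$. Then from every point of $\mathcal K$ there is a solution of $\dot Q\in F(Q)$ on $[0,\infty)$ that stays in $\mathcal K$.

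The *flow* of class $k$ is $\dot T_k/\beta_k$, that is, its output rate in units of the arrival rate of its route.

**Proposition 4** *If a layout with fixed routes contains a ring, then some priority policy is unstable for some service rates satisfying the load condition.*

**Proof:** Let the $i$th path lead from $a_i$ to $b_i$, so that station $j_i$ serves $b_i$ and $a_{i+1}$. Call all other classes *light*. Give $b_i$ load $1-1/(2m)$, give $a_i$ load $1/(4m)$, and give each light class a small load $\eta$. Rank the light classes first, then $b_i$, then $a_{i+1}$.

Let $\mathcal K$ be the set of states in which all light classes and at least one $b_i$ are empty. Let $F(Q)$ consist of the vectors $\alpha-(I-P')Mu$, where $u\ge0$ respects the station capacities, satisfies (3) at $Q$ in place of $\dot T$, and has $\sum_iu_{b_i}\le m-1$. This map is bounded, with closed graph and convex values.

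Given $Q\in\mathcal K$, we select at most one class at each station of the ring. Light classes are served at their input rates, a selected class receives the rest of the time of its station, and the other classes receive nothing. For small $\eta$ these linear equations have a solution, in which each selected class receives a fraction close to $1$. With one exception, we select the highest nonempty class at each station that holds fluid.

- If some $b$ is nonempty, choose $i$ with $b_{i-1}$ nonempty and $b_i$ empty.
- If all the $b$'s are empty and some $a_i$ is empty, choose that $i$.
- If all the $b$'s are empty and no $a_i$ is, select $b_1$ in place of $a_2$, and choose $i=2$. The content of $b_1$ then increases, since its inflow is close to $4m$ and its flow is at most $4/3$.

In each case $b_i$ is empty, and neither $a_i$ nor $b_i$ is selected. So $b_i$ stays empty, and the resulting velocity belongs to $F(Q)$ and points into $\mathcal K$.

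The viability theorem gives a trajectory that obeys the policy. Along it, $\sum_iZ_{b_i}/\mu_{b_i}$ increases at rate at least $(m-\tfrac12)-(m-1)=\tfrac12$. □

**Proposition 5** *The same conclusion holds if the layout contains a hook.*

**Proof:** We may assume that there is no ring, so the two loops have only one station $X$ in common. Let the first have base $A$ and ends $a_1\prec a_3$, and pass through $X$ at $a_2$. Let the second have base $X$ and ends $b_1\prec b_3$, and pass through a station $B$ at $b_2$. Call all other classes light, give them load $\eta$, and rank them first. Put
$$\beta_{a_1}=\beta_{b_1}=\epsilon,\qquad\beta_{a_3}=1-2\epsilon,\qquad\beta_{a_2}=\beta_{b_3}=\tfrac12-\epsilon,\qquad\beta_{b_2}=\tfrac23 .$$
Rank $a_3$ above $a_1$, and rank $b_3$ above $a_2$ above $b_1$. We choose $\epsilon$ small and then $\eta$ much smaller, so that the load condition holds.

Start with contents $u>0$ in $a_1$ and $v>0$ in $b_2$, measured in units of the arrival rates, and with all other classes empty. The trajectory has five phases. The class $b_3$ and the light classes always stay empty and pass on their input. So does a class marked "pass" in the table. A class marked $0$ is not served. Any other class receives all the time left over by the higher classes at its station. For such a class, the table shows the limit of its flow as first $\eta\to0$ and then $\epsilon\to0$.

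| Phase | $a_1$ | $a_2$ | $a_3$ | $b_1$ | $b_2$ | Ends when this class empties |
|---|---|---|---|---|---|---|
| 1 | $\infty$ | 1/2 | pass | 0 | 3/2 | $a_1$ |
| 2 | pass | 1/2 | pass | 0 | 3/2 | $b_2$ |
| 3 | 0 | 2 | 1 | 0 | pass | $a_2$ |
| 4 | 0 | pass | 1 | $\infty$ | 3/2 | $b_1$ |
| 5 | 0 | pass | 1 | pass | 3/2 | $a_3$ |

In each phase the flows solve a linear system that is triangular and nonsingular at $\eta=0$. Every class marked $0$ ranks below one that receives all the remaining time, so (3) holds. Among $A,B,X$, the stations with no class receiving the remaining time are $A$ in phase 2, $B$ in phase 3 and $X$ in phase 5. Their limiting utilizations are $1/2$, $0$ and $3/4$, so the capacities are respected.

In the limit, phase 1 instantly moves the content of $a_1$ to $a_2$, and phase 4 instantly moves that of $b_1$ to $b_2$. Put $\phi=3/2$ if $b_3\prec a_1$, and $\phi=1$ otherwise. Put $\psi=1/2$ if $a_3\prec b_1$, and $\psi=1$ otherwise. These are the inflows to $a_1$ and $b_1$ in phase 2. The other three phases have limiting durations
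$$t_2=\tfrac23v,\qquad t_3=t_5=\tfrac12\big(u+(\phi-\tfrac12)t_2\big).$$
At the end, only $a_1$ and $b_2$ hold fluid. Class $a_1$ holds $\tfrac32t_3$ if $b_3\prec a_1$, and $2t_3$ otherwise. Class $b_2$ holds $\psi t_2+\tfrac12t_3$. So $(u,v)'$ is multiplied by
$$\begin{pmatrix}1&1/3\\1/4&3/4\end{pmatrix},\qquad\begin{pmatrix}1&1/3\\1/4&5/12\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}3/4&1/2\\1/4&5/6\end{pmatrix},$$
according as the loops are on different routes, $a_3\prec b_1$, or $b_3\prec a_1$. These matrices are positive. The first two have a diagonal entry $1$, and the third has column sums $1$ and $4/3$. Each therefore has Perron root greater than $1$.

For our choice of $\epsilon$ and $\eta$, the five phases define a linear map close to the relevant matrix. It has a positive eigenvector, close to the limiting one, with eigenvalue $\gamma>1$. Start from this vector. Apart from the class that ends the phase, each class receiving the remaining time has a positive limiting content at the end of that phase. The other classes lose no fluid. Hence all durations are positive and all contents remain nonnegative. The trajectory multiplies its initial state by $\gamma$, and it can be repeated indefinitely. □

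Propositions 3, 4 and 5 give the following characterization.

**Theorem 4** *For a layout with fixed routes, every priority policy is stable for all service rates satisfying the load condition if and only if the layout contains no ring and no hook.*

For example, the routes $AXA$, $XBX$ can be destabilized by a priority policy, although they contain no ring. The routes $AXA$, $BXB$ are not safe, yet no priority policy destabilizes them at any service rates satisfying the load condition. The gap between priority policies and general policies, found in [7] for particular service rates, thus persists when the rates may be chosen freely.

## 5 Safety conditions for general two-station layouts

We now let $J=2$ and allow arbitrary routing. Let $N=(I-P)^{-1}$, so that $N_{ik}$ is the expected number of visits to class $k$ by a customer starting in class $i$. The probability of ever visiting $k$ is $N_{ik}/N_{kk}$. Counting only the visits to $l$ from the first visit to $k$ onward gives
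$$N_{ik}N_{kl}\le N_{il}N_{kk}, \tag{4}$$
with strict inequality if $l=i\ne k$.

**Theorem 5** *A two-station layout is safe if and only if*
$$N_{ka}N_{lb}\ge N_{kb}N_{la}\qquad\text{for all }k,a\in\sigma_1\text{ and }l,b\in\sigma_2. \tag{5}$$

**Proof:** Suppose that (5) holds, and write $W_j=\sum_iG_{ji}Q_i$. For $k\in\sigma_1$ and $l\in\sigma_2$,
$$G_{1k}G_{2l}-G_{2k}G_{1l}=\sum_{a\in\sigma_1,\,b\in\sigma_2}\frac{N_{ka}N_{lb}-N_{kb}N_{la}}{\mu_a\mu_b}>0,$$
because the term with $a=k$ and $b=l$ is positive by (4).

Let $Q^j$ maximize $W_j$ on $\Omega$. By (∗), $Q^1$ is supported on $\sigma_2$ and $Q^2$ on $\sigma_1$. If both are nonzero, then
$$W_1(Q^2)\,W_2(Q^1)>W_2(Q^2)\,W_1(Q^1),$$
which contradicts maximality. So one of them is zero, say $Q^1$. Then $W_1(Q^2)=0$, and hence $Q^2=0$. Thus $\Omega=\{0\}$, and Lemma 1 applies.

Conversely, suppose that (5) fails for $k,a,l,b$. Letting $m$ tend to the indicator vector of $\{a,b\}$ gives a workload matrix whose $i$th column is $(N_{ia},N_{ib})'$. The columns of $k,a,l,b$ are nonzero. Denote their slopes by $s_i=N_{ib}/N_{ia}\in[0,\infty]$. The failure of (5), together with (4), gives
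$$s_a\le s_l<s_k\le s_b .$$
The sector between the slopes $s_l$ and $s_k$ therefore lies in the cone generated by the columns of either station. By Corollary 1, the layout is not safe. □

If station 2 serves a single class, then $l=b$, and (5) is an instance of (4). This recovers the special case of [4].

Theorem 5 also shows why the branching hypothesis matters in Theorem 3. Take two classes at each station and let every $p_{ik}$ equal $1/5$. Then $N$ has diagonal entries $2$ and all other entries $1$, so the layout is safe. A positive matrix $P$ close to that of the routes $AB$, $BA$ has the same arcs, but it violates (5). With unrestricted routing, safety is therefore not determined by the arcs.

## 6 Conclusions

For branching layouts with any number of stations, the load condition guarantees the stability of all work-conserving policies exactly when there is no ring, figure eight or clover. For fixed routes and static priority policies, the obstructions are rings and hooks. For two stations and arbitrary routing, the criterion is (5).

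For three or more stations and arbitrary routing we have a sufficient condition (Theorem 1) and a necessary one (Proposition 2), but no characterization. Our stability results carry over to stochastic networks under the hypotheses of Dai's theorem [6]. Our instability results are proved for the fluid model only.
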